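# Tight Sample Complexity Bounds for Rank Aggregation from Adaptively Augmented Win Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajkumar and Agarwal (2014) proved that the Borda count recovers an optimal ranking of $n$ items from i.i.d. pairwise comparisons under a low-noise (LN) condition. We determine how far their sample complexity bound can be improved, both in their model and under outcome-adaptive augmentation. In the latter, an adversary who knows the preferences and sees the outcomes requests further honest comparisons, at most a fraction $\rho$ more for each pair. The learner receives only the final win counts.

For large $n$, Borda score gap $r\le c/n$ and failure probability $\delta\le 1/n$, we find the minimax sample complexity under LN up to absolute constants, for every full-support sampling distribution and every $\rho$. Under uniform sampling it is
$$\Theta\Big(\frac{n\ln(1/\delta)+\min(\rho,1)^2\,n^2}{r^2}\Big).$$
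For uniform sampling and smaller gaps ($r\le cn^{-3/2}$ suffices), the same formula holds under strong stochastic transitivity. Thus enlarging the sample by an $O(1/n)$ fraction of honest comparisons can raise the sample complexity of every count-based algorithm to order $n/\ln n$ times the i.i.d. optimum.

## 1. Introduction

Algorithms for rank aggregation usually read a table of wins and losses. Rajkumar and Agarwal (2014) analyzed five such algorithms when $m$ pairs are drawn independently from a distribution $\mu$. Under their LN condition, which contains the Bradley–Terry–Luce (BTL) model, they showed that the Borda count finds an optimal ranking from
$$O\big(r^{-2}\mu_{\min}^{-2}\ln(n/\delta)\big)$$
comparisons, apart from a burn-in term. Here $r$ is the smallest nonzero gap between Borda scores and $\mu_{\min}$ is the smallest pair probability. They left tighter bounds open.

Their analysis controls each entry of the comparison matrix separately. It therefore gives up the cancellation among the $n-1$ errors in an item's score, which can be worth a factor of $n$ in sample size. That cancellation is fragile, however: the decision to compare a pair again often depends on earlier results, and this biases each empirical win rate. Can a better algorithm remove the bias using the table alone?

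We show that in the worst case it cannot, beyond a constant factor. Our results involve two functions of $\mu$:
$$V=\max_i\frac1{n^2}\sum_{k\ne i}\frac1{\mu_{ik}},\qquad W=\max_i\frac1n\sum_{k\ne i}\frac1{\sqrt{\mu_{ik}}}.\tag{1}$$
The first measures errors that cancel, and the second measures errors that add. Figure 1 gives the resulting sample complexities under LN and under the narrower condition of strong stochastic transitivity (SST).

| Condition | Sampling | Gap | Minimax sample complexity |
|---|---|---|---|
| SST | uniform | $r\le c\max\big(n^{-3/2},\ \bar\rho/(n\sqrt{\ln n})\big)$ | $\big(n\ln(1/\delta)+\bar\rho^2n^2\big)/r^2$ |
| LN | any $\mu$ with $\mu_{\min}>0$ | $r\le c/n$ | $\big(V\ln(1/\delta)+\bar\rho^2W^2\big)/r^2$ |

*Figure 1.* Results for exact recovery from win counts, up to absolute constants, for large $n$ and $\delta\le1/n$. Here $\bar\rho=\min(\rho,1)$, and $\rho=0$ is the i.i.d. model. The Borda count attains both bounds.

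**Related Work.** Shah and Wainwright (2018) proved that counting wins is optimal under a uniform, non-adaptive design. The case of uniform $\mu$ and $\rho=0$ in Figure 1 is their rate. Heckel et al. (2019) showed that parametric assumptions save at most logarithmic factors in active ranking, where the learner chooses the pairs.

Yang et al. (2024) studied BTL ranking against a monotone adversary who adds pairs without seeing outcomes. The closest work to ours is that of Yang and Ma (2026). Their adversary sees the initial outcomes, and possibly the true parameter, before choosing further comparisons. They show that under BTL, entrywise guarantees for maximum likelihood and rank centrality survive this augmentation. Our lower bounds use adversaries of the same one-round kind, and show that no count-based algorithm has such robustness under SST or LN.

Monotone adversaries are known to shift thresholds in community detection (Moitra et al., 2016) and to degrade optimal classifiers trained on shuffled data (Larsen et al., 2026). The bias of adaptively collected sample means is also well studied (Shin et al., 2019). Dimension-dependent lower bounds are known for adaptive linear regression (Khamaru et al., 2021; Lin et al., 2023), with error measured relative to the realized design. Here the data contain a full i.i.d. sample, and the loss is relative to that smaller sample.

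We use the method of two fuzzy hypotheses (Tsybakov, 2009). Complex analysis has been used before to construct hard priors, for example by Polyanskiy et al. (2017). Our constructions must produce sampling rules as well as priors.

**Summary and Organization.** Section 2 defines the model. Section 3 describes what augmented counts reveal and what they can hide. Sections 4 and 5 treat SST and the more general LN condition. All proofs are in the supplementary material.

## 2. Preliminaries, Notation, and Background

**Setup.** For distinct $i,j\in[n]$, let $P_{ij}=1-P_{ji}$ be the probability that $j$ beats $i$, and let $P_{ii}=0$. A *base sample* consists of $m$ pairs drawn independently from $\mu$, each with an independent outcome governed by $\mathbf P$. We assume $\mu_{\min}>0$. Let $N_{ij}$ be the number of base comparisons of $\{i,j\}$, and let $L_{ij}=m\mu_{ij}$ be its mean.

**Definition 1 ($\rho$-adversary).** *Let $\rho\in[0,\infty]$. A $\rho$-adversary sees $\mathbf P$ and the base sample, and then requests finitely many further comparisons. Each request may depend on all earlier outcomes and on private randomness. Each new outcome is drawn afresh according to $\mathbf P$, and no outcome is altered or discarded. If $\rho<\infty$, the pair $\{i,j\}$ is requested at most $\rho N_{ij}$ times. The adversary is* one-round *if it makes all its requests at once.*

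An *algorithm* receives the final numbers of wins and losses for each pair. This is equivalent to receiving all the comparisons in random order. The restriction matters, since a learner who knew which comparisons were added could discard them. Algorithms may be randomized and may know $m,\mu,\rho,r$ and $\delta$.

A permutation $\sigma$ is *optimal* if it minimizes $\sum_{i\ne j}\mu_{ij}P_{ij}\mathbf 1(\sigma(i)<\sigma(j))$. For all matrices considered here the majority relation is acyclic, so the optimal permutations are those that agree with every strict majority.

An algorithm *succeeds* on a class $\mathcal C$ if it outputs an optimal permutation with probability at least $1-\delta$, for every $\mathbf P\in\mathcal C$ and every $\rho$-adversary. Let $m^*(\mathcal C)$ be the least $m_0$ such that, for every $m\ge m_0$, some algorithm succeeds on $\mathcal C$.

**Notation.** The Borda score of item $i$ is $f_i=\frac1n\sum_kP_{ki}$. The *Borda count* sorts the items by $\widehat f_i=\frac1n\sum_k\widehat P_{ki}$, where $\widehat P_{ki}$ is the fraction of all comparisons of $\{i,k\}$ won by $i$ (zero if there are none). We say that $\mathbf P$ has *gap* $r$ if any two unequal Borda scores differ by at least $r$.

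We write $\bar\rho=\min(\rho,1)$. The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ means equality up to such constants.

**Background Results.** The two error probabilities of any test sum to at least $1-\mathrm{TV}$ and to at least $\frac12e^{-\mathrm{KL}}$. We also use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.$$
The Hellinger distance, defined by $H^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, satisfies $H^2/2\le\mathrm{TV}\le H$, and $H^2$ is subadditive over products. See Tsybakov (2009) for these facts.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^3$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Known results).** *All sets below are Borel.*

1. *(Neyman–Pearson.) For every set $E$ and vector $o$, $\Phi^{-1}(\gamma(E+o))\ge\Phi^{-1}(\gamma(E))-\|o\|$.*
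2. *(Gaussian Brascamp–Lieb inequality; see Chen et al., 2015.) Let $u_0,u_1,u_2$ be unit vectors with $\sum_d(I-u_du_d^\top)\preceq pI$. If each $E_d$ is invariant under translation along $u_d$, then $\gamma(\bigcap_dE_d)^p\le\prod_d\gamma(E_d)$.*
3. *(Borell, 1985.) Let $Z,Z'$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $\tau I$ for some $\tau\in[0,1]$. Among sets $E$ of a given measure, half-spaces minimize $\Pr(Z\in E,\ Z'\notin E)$.*
4. *(Strassen, 1965.) Let $R\subseteq\mathbb R^3\times\mathbb R^3$ be closed, and write $R(A)=\{z':(z,z')\in R\text{ for some }z\in A\}$. If $\gamma(R(A))\ge\gamma(A)$ for every compact $A$, then some coupling of $\gamma$ with itself is supported on $R$.*

## 3. Properties of Augmented Counts

We first bound the effect of any adversary on the Borda scores.

**Lemma 3.** *Let $\delta\le1/2$, and suppose $L_{ij}\ge C\ln(n/\delta)$ for all pairs. For every $\mathbf P$ and every $\rho$-adversary, with probability at least $1-\delta$,*
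$$\|\widehat{\mathbf f}-\mathbf f\|_\infty\le C\left(\sqrt{\frac{V\ln(n/\delta)}m}+\frac{\bar\rho\,W}{\sqrt m}\right).$$
*The second term can be omitted if the adversary does not see outcomes.*

The second term allows a bias of order $\bar\rho/\sqrt L$ in an entry sampled about $L$ times. The next lemma shows that a shift of this order can be hidden exactly. We refer to the two hypotheses as *worlds* $s=+1$ and $s=-1$.

**Lemma 4 (One coin).** *Let $L\ge C$, $\rho\in(0,1]$ and $\rho L\ge2$. There are two priors for a coin bias $p\in[5/8,7/8]$, one for each world $s$, with variances at most $1/L$ and means $3/4+s\beta$, where*
$$\frac{\rho}{2880\sqrt L}\le\beta\le\frac1{\sqrt L},$$
*such that the following holds. For every integer $N\in[L/2,2L]$, each world has a randomized rule that sees $p$ and $N$ tosses and then requests at most $\rho N$ further tosses. Under these rules, the final numbers of heads and tails have the same joint law in both worlds.*

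The proof uses the fact that counts do not record which tosses came first. Selecting on the first $N$ tosses can make them resemble tosses of a different coin, at a cost given by a likelihood ratio. For a real change of bias of size $1/\sqrt L$, this ratio has no bound uniform in $L$. For an imaginary change it does, and a contour shift turns that imaginary change into a real change of prior.

The priors in Lemma 4 overlap. Under SST we need more, because the better item must be at least as strong against every opponent.

**Lemma 5 (Two ordered coins).** *There is an absolute constant $c_1\in(0,0.01]$ such that the following holds. Let $\rho\in(0,1]$, $\rho L\ge2$, $q\in[0.6,0.65]$, $0<\Delta\le0.01$ and $0<r\le c_1\rho/\sqrt L$. Draw $\theta$ from $\mathcal N(0,1/L)$ conditioned on $|\theta|\le\Delta$. In world $s$, toss two coins with biases*
$$p_1=q+\theta+sr,\qquad p_2=q+\theta-sr$$
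*respectively $N_1$ and $N_2$ times, where $N_1,N_2\in[L/2,2L]$.*

*Each world has a randomized rule that sees $\theta$ and these tosses, selects at most one coin $i$, and tosses it $\lfloor\rho N_i\rfloor$ more times. Under these rules, the laws of the final counts in the two worlds satisfy*
$$H^2\le C\Big(\frac1{\rho L}+e^{-L\Delta^2/2}\Big).$$

The first coin is always the better one in one world and always the worse one in the other. In the Gaussian approximation, the state has three coordinates: $\theta$ and the two sampling errors. Each of the rule's three choices hides one direction of that state. We show that every state in one world can be matched with a state in the other by a move along one of these directions.

## 4. Strong Stochastic Transitivity (SST) Condition

**Definition 6 (SST condition).** *The matrix $\mathbf P$ satisfies SST if the items can be ordered so that, whenever $i$ precedes $j$, we have $P_{ji}>1/2$ and $P_{ki}\ge P_{kj}$ for all $k\notin\{i,j\}$. Let $\mathrm{SST}(r)$ be the class of such matrices with gap $r$.*

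**Theorem 7.** *There are absolute constants $c_0,n_0>0$ such that the following holds. Let $n\ge n_0$, let $\mu$ be uniform, and let $\rho\in[0,\infty]$ and $0<\delta\le1/n$. If*
$$0<r\le c_0\max\Big(n^{-3/2},\ \frac{\bar\rho}{n\sqrt{\ln n}}\Big),$$
*then*
$$m^*(\mathrm{SST}(r))\asymp\frac{n\ln(1/\delta)+\bar\rho^2n^2}{r^2}.$$
*The Borda count attains the upper bound. The lower bound holds even for one-round adversaries that add $O(m/n)$ comparisons in total.*

The proof applies Lemma 5 to the results of the two best items against each other opponent. For $\delta=1/n$, augmentation affects only the constant until $\rho$ reaches order $\sqrt{(\ln n)/n}$. At $\rho=1$, the sample complexity has risen from order $n\ln n/r^2$ to order $n^2/r^2$. Larger budgets do not raise its order further.

## 5. Low-Noise (LN) Condition

**Definition 8 (LN condition; Rajkumar and Agarwal, 2014).** *The matrix $\mathbf P$ satisfies LN if $P_{ij}>P_{ji}$ implies $f_j>f_i$. Let $\mathrm{LN}(r)$ be the class of such matrices with gap $r$.*

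Summing the inequalities in Definition 6 shows that $\mathrm{SST}(r)\subseteq\mathrm{LN}(r)$.

### 5.1. Convergence of the Borda Count

**Corollary 9.** *Let $r\le1/n$ and $\delta\le1/2$. The Borda count succeeds on $\mathrm{LN}(r)$ whenever*
$$m\ge C\,\frac{V\ln(n/\delta)+\bar\rho^2W^2}{r^2}.$$

We have $V\le1/(n\mu_{\min})$ and $W^2\le1/\mu_{\min}$. For $r\le1/n$ and $\rho=0$, the corollary therefore improves Corollary 15 of Rajkumar and Agarwal (2014) by a factor of order at least $n/\mu_{\min}$.

### 5.2. A Matching Lower Bound for Every Sampling Distribution

**Theorem 10.** *There are absolute constants $c_0,n_0>0$ such that the following holds. Let $n\ge n_0$, $\mu_{\min}>0$, $\rho\in[0,\infty]$, $0<\delta\le1/n$ and $0<r\le c_0/n$. Then*
$$m^*(\mathrm{LN}(r))\asymp\frac{V\ln(1/\delta)+\bar\rho^2W^2}{r^2}.$$
*The lower bound holds even for one-round adversaries whose requests all involve a single item.*

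The proof applies Lemma 4 along the row that attains $W$. In this range the Borda count is thus minimax optimal, up to constants, for each $\mu$ and each $\rho$, although it uses neither.

## 6. Conclusion

For the gaps and confidence levels considered here, the sample complexity under LN is governed by two norms of the vectors $(\mu_{ik}^{-1/2})_k$. The Euclidean norm describes i.i.d. sampling. The $\ell_1$ norm describes the additional cost of outcome-dependent sampling, and no processing of the counts removes it. For uniform sampling and small gaps, assuming SST does not remove it either.

We have not determined the SST sample complexity for non-uniform $\mu$, or for gaps between the range of Theorem 7 and $1/n$. Our lower bounds also use the adversary's knowledge of $\mathbf P$.

## References

Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

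Chen, W.-K., Dafnis, N., and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

Heckel, R., Shah, N. B., Ramchandran, K., and Wainwright, M. J. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*, 47, 2019.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. Near-optimal inference in adaptive linear regression. arXiv preprint, 2021.

Larsen, K. G., Pabbaraju, C., and Shetty, A. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

Moitra, A., Perry, W., and Wein, A. S. How robust are reconstruction thresholds for community detection? In *STOC*, 2016.

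Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. In *COLT*, 2017.

Rajkumar, A. and Agarwal, S. A statistical convergence perspective of algorithms for rank aggregation from pairwise data. In *ICML*, 2014.

Shah, N. B. and Wainwright, M. J. Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research*, 18, 2018.

Shin, J., Ramdas, A., and Rinaldo, A. Are sample means in multi-armed bandits positively or negatively biased? In *NeurIPS*, 2019.

Strassen, V. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Yang, Y., Chen, A., Orecchia, L., and Ma, C. Top-$K$ ranking with a monotone adversary. In *COLT*, 2024.

Yang, Y. and Ma, C. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

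# Supplementary Material

## Proof of Lemma 3

Give each pair an infinite i.i.d. sequence of outcomes, which the base sample and then the adversary read in order. By a Chernoff bound, all $N_{ij}\ge L_{ij}/2$ with probability at least $1-\delta/2$. Condition on such base counts.

Fix $i$ and put $x=\ln(8n/\delta)$. For $k\ne i$, write $N_k=N_{ik}$ and let $M_k$ be the final number of comparisons of $\{i,k\}$. Let $S_k(t)$ be the number of wins of $i$ among the first $t$ outcomes, minus $tP_{ki}$. Then
$$n(\widehat f_i-f_i)=\sum_k\frac{S_k(M_k)}{M_k}.$$

The variables $Y_k=\sup_{t\ge N_k}|S_k(t)|/t$ are independent. For $y>0$, Hoeffding's lemma shows that $\exp(\pm4yS_k(t)-2y^2t)$ are supermartingales. Ville's inequality then gives $\Pr(Y_k>y)\le2e^{-2N_ky^2}$. So $Y_k$ has mean and sub-Gaussian norm at most $C/\sqrt{N_k}$. With probability at least $1-e^{-x}$, it follows that
$$\sum_kY_k\le C\sum_kN_k^{-1/2}+C\Big(x\sum_kN_k^{-1}\Big)^{1/2}.\tag{2}$$

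If $\rho\ge1$, we use $n|\widehat f_i-f_i|\le\sum_kY_k$. If $\rho<1$, then $M_k-N_k\le\rho N_k$ gives
$$n|\widehat f_i-f_i|\le\Big|\sum_k\frac{S_k(M_k)}{N_k}\Big|+\rho\sum_kY_k.$$
The first sum is the final value of a martingale indexed by the outcomes in the order they are read. An outcome of $\{i,k\}$ contributes an increment lying in a predictable interval of length $1/N_k$. The squared lengths sum to at most $2\sum_kN_k^{-1}$. By the Azuma–Hoeffding inequality, the sum has absolute value at most $(x\sum_kN_k^{-1})^{1/2}$ with probability at least $1-2e^{-x}$.

Combining this with (1), (2) and a union bound over $i$ proves the first claim. If the adversary does not see outcomes, condition on the $M_k\ge N_k$ as well and apply Hoeffding's inequality directly. ∎

## Proof of Lemma 4

**The priors.** For $\phi\in[-\pi,\pi]$, let
$$p(\phi)=\tfrac34+\tfrac18\sin\phi,\qquad\Lambda(\phi)\propto e^{L\cos\phi},$$
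where $\Lambda$ is normalized to be a density. Write $\langle F\rangle=\int_{-\pi}^{\pi}F\Lambda\,d\phi$, and put
$$y=L^{-1/2},\qquad\kappa=\frac\rho{180},\qquad w(\phi)=\frac{\Lambda(\phi-\mathrm iy)}{\Lambda(\phi)}.$$
For every entire $2\pi$-periodic function $F$, Cauchy's theorem gives
$$\langle w(\phi)F(\phi-\mathrm iy)\rangle=\langle F\rangle.\tag{3}$$
In particular $\langle w\rangle=1$. Moreover $|w|=\exp(L\cos\phi\,(\cosh y-1))\le e$. Hence
$$\Lambda_s=(1+s\kappa\operatorname{Im}w)\Lambda$$
is a probability density bounded by $2\Lambda$. In world $s$, draw $\phi$ from $\Lambda_s$ and let $p=p(\phi)$. The rule may use $\phi$, since it can sample $\phi$ conditionally on $p$.

By symmetry $\langle p\rangle=3/4$, and by (3), $\langle wp\rangle=\langle p(\phi+\mathrm iy)\rangle$. The mean of $p$ in world $s$ is therefore $3/4+s\beta$, where
$$\beta=\frac\kappa8\,\sinh y\,\langle\cos\phi\rangle.$$
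Since $\Lambda$ concentrates at $0$ as $L\to\infty$, we have $\langle\cos\phi\rangle\ge1/2$ for $L\ge C$. This gives the bounds on $\beta$. Integration by parts gives $L\langle\sin^2\phi\rangle=\langle\cos\phi\rangle\le1$, so both variances are at most $2/(64L)$.

**Three identities.** Write $N=\ell_1+\dots+\ell_J$, with $1\le\ell_j\le\lfloor\rho N\rfloor$ and $J=\lceil N/\lfloor\rho N\rfloor\rceil$. Since $\rho N\ge1$, we have $J\le3/\rho$. Let $n_j=\ell_1+\dots+\ell_j$ and $n_0=0$.

We encode measures on the number of heads as polynomials in $X$. Let $h(\phi)=1-p(\phi)+p(\phi)X$ and $h_\pm(\phi)=h(\phi\pm\mathrm iy)$. Define
$$U_j=h_+^{n_j}h^{N-n_j},\qquad\widetilde U_j=w\,h^{n_{j-1}}h_-^{N-n_{j-1}}.$$
Applying (3) to each coefficient gives
$$\langle\widetilde U_j\rangle=\langle U_{j-1}\rangle,\qquad\langle\widetilde U_jh^{\ell_j}\rangle=\langle U_jh^{\ell_j}\rangle,\qquad\langle wh^N\rangle=\langle U_J\rangle.\tag{4}$$

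**The rules.** For real $\phi$, both $p(\phi)$ and $1-p(\phi)$ are at least $1/8$, and
$$p(\phi\pm\mathrm iy)-p(\phi)=\tfrac18\big(\sin\phi\,(\cosh y-1)\pm\mathrm i\cos\phi\sinh y\big).$$
So the ratio of a coefficient of $h_\pm$ to the corresponding coefficient of $h$ has modulus at most
$$(\cosh^2y+\sinh^2y)^{1/2}\le e^{y^2}.$$
As $Ny^2\le2$, each coefficient of $U_j-\widetilde U_j$ has modulus at most $e^2+e^3<28$ times the corresponding coefficient of $h^N$. Taking imaginary parts coefficientwise, set
$$G_j^s=\kappa\big(28h^N+s\operatorname{Im}(U_j-\widetilde U_j)\big).$$
These polynomials have nonnegative coefficients. Coefficientwise, they also satisfy
$$\sum_jG_j^s\le56\kappa J\,h^N\le\tfrac{168}{180}h^N\le(1+s\kappa\operatorname{Im}w)h^N.$$

We may therefore use the following rule. After seeing $t$ heads, choose index $j$ with probability
$$\frac{[X^t]\,G_j^s}{(1+s\kappa\operatorname{Im}w)\,[X^t]\,h^N},$$
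and request $\ell_j$ more tosses. With the remaining probability, request none.

**The final counts.** On the event that $j$ is chosen, the total number of heads has generating polynomial
$$\langle G_j^sh^{\ell_j}\rangle=28\kappa\langle h^{N+\ell_j}\rangle,$$
by the second identity in (4). On the event that no index is chosen, the other two identities show that its generating polynomial is
$$(1-28\kappa J)\langle h^N\rangle+s\kappa\operatorname{Im}\Big(\langle U_J\rangle-\sum_{j=1}^J\big(\langle U_j\rangle-\langle U_{j-1}\rangle\big)\Big).$$
The expression in parentheses equals $\langle U_0\rangle=\langle h^N\rangle$, which is real. So none of these generating polynomials depends on $s$. ∎

## Proof of Lemma 5

We use two auxiliary lemmas.

**Lemma 11.** *There is an absolute constant $c_2>0$ such that the following holds. Let $\eta\in(0,1]$, and let $u_0,u_1,u_2\in\mathbb R^3$ be unit vectors with $\sum_du_du_d^\top\succeq\eta^2I$. Let $\|o_d\|\le c_2\eta$ for $d=0,1,2$. Then there are random vectors $Z,Z'$, each with law $\gamma$, and a random index $d$, such that $Z'-Z\in o_d+\mathbb Ru_d$ almost surely.*

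*Proof.* Let $A$ be compact or open, with $\gamma(A)=\alpha=\Phi(-z)\in(0,1/2]$. Put $A_d=A+\mathbb Ru_d$ and $\alpha'=\max_d\gamma(A_d)$. We first show that
$$\alpha'\ge\Phi(-z+c_2\eta).\tag{5}$$

*Case 1: $\eta z\ge1$.* Theorem 2(2) with $p=3-\eta^2$, together with $\alpha\le e^{-z^2/2}$, gives
$$\alpha'\ge\alpha^{1-\eta^2/3}\ge\alpha e^{\eta^2z^2/6}\ge\alpha e^{\eta z/6}.$$
The function $\ln\Phi$ is concave, and its derivative at $-z$ is at most $z+1\le2z$. Hence $\Phi(-z+\eta/12)\le\alpha e^{\eta z/6}$, which proves (5).

*Case 2: $\eta z<1$.* Let $\Pi_d=I-u_du_d^\top$ and $Q=\Pi_2\Pi_1\Pi_0$. For a unit vector $x_0$, put $x_{d+1}=\Pi_dx_d$ and
$$\varepsilon^2=1-\|Qx_0\|^2=\sum_d(u_d^\top x_d)^2.$$
Then $|u_d^\top x_0|\le\sum_{j\le d}|u_j^\top x_j|\le\sqrt3\,\varepsilon$ for each $d$, so $\eta^2\le9\varepsilon^2$. Thus
$$0\preceq Q^\top Q\preceq\tau I,\qquad\tau=1-\eta^2/9.$$

Draw $Y_0\sim\gamma$. Obtain $Y_1,\dots,Y_5$ by resampling, in turn, the components along $u_0,u_1,u_2,u_1,u_0$. Each $Y_j$ has law $\gamma$. A step along $u_d$ that leaves $A$ lands in $A_d\setminus A$, so
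$$\Pr(Y_0\in A,\ Y_5\notin A)\le5(\alpha'-\alpha).$$

The pair $(Y_0,Y_5)$ is jointly Gaussian with cross-covariance $Q^\top Q$. Let $\lambda_1,\lambda_2,\lambda_3\in[0,\tau]$ be the eigenvalues of this matrix. Expand $\mathbf 1_A$ in orthonormal Hermite polynomials in an eigenbasis, with coefficients $a_k$. Then
$$\Pr(Y_0\in A,\ Y_5\in A)=\sum_ka_k^2\prod_i\lambda_i^{k_i}\le\sum_ka_k^2\tau^{|k|}.$$
The right side is the corresponding probability for cross-covariance $\tau I$. By Theorem 2(3), for independent standard normal variables $G,G'$,
$$5(\alpha'-\alpha)\ge\Pr\big(G>z,\ \tau G+\sqrt{1-\tau^2}\,G'\le z\big).$$
Since $\sqrt{1-\tau^2}\ge\eta/3$, this event contains $\{z<G\le z+\eta,\ G'\le-3\}$. Its probability is therefore at least $e^{-3/2}\Phi(-3)\,\eta\,\Phi'(z)$. On the other hand, $\Phi(-z+t)-\alpha\le e\,t\,\Phi'(z)$ for $0\le t\le\eta$. This proves (5) for a small enough $c_2$.

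*The coupling.* Let $R$ be the closed set of pairs $(x,x')$ with $x'-x\in\bigcup_d(o_d+\mathbb Ru_d)$. Let $A$ be compact, and let $B$ be the complement of the closed set $R(A)$. By Theorem 2(4), it suffices to show that $\gamma(A)+\gamma(B)\le1$. We may assume both measures are positive.

If $\gamma(A)\le1/2$, then (5) and Theorem 2(1) show that some set $A+\mathbb Ru_d+o_d$ has measure at least $\gamma(A)$. This set is disjoint from $B$, which gives the inequality. If $\gamma(B)\le1/2$, the same argument applies to the sets $B+\mathbb Ru_d-o_d$, which are disjoint from $A$.

One of these cases always holds. Indeed, if $\gamma(A)>1/2$, applying the first case to a compact subset of $A$ of measure $1/2$ gives $\gamma(B)\le1/2$. Finally, take $d$ to be the least index for which the relation holds. ∎

**Lemma 12.** *Let $p,q\in[1/4,3/4]$. Let $S\sim\mathrm{Bin}(N,p)$, and let $U$ be an independent uniform variable on $(-1/2,1/2)$. The squared Hellinger distance between the law of $S+U$ and $\mathcal N(Np,Nq(1-q))$ is at most $C(1/N+(p-q)^2)$.*

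*Proof.* We may assume $N\ge C$. First let $q=p$, and write $z=(x-Np)/\sqrt{Np(1-p)}$. For $|z|\le N^{1/6}$, Stirling's formula shows that the logarithm of the ratio of the two densities at $x$ is $O((1+|z|^3)/\sqrt N)$, uniformly in $p$. This region contributes $O(1/N)$ to $H^2$. Both laws give mass at most $Ce^{-cN^{1/3}}$ to its complement.

Changing the normal variance from $Np(1-p)$ to $Nq(1-q)$ costs at most $C|p-q|$ in Hellinger distance. The triangle inequality completes the proof. ∎

*Proof of Lemma 5.* Let $\ell_i=\lfloor\rho N_i\rfloor\ge\rho L/4$ and $\omega^2=q(1-q)$. A choice $d\in\{0,1,2\}$ means that coin $d$ is extended, with $d=0$ meaning no extension. The final number of tosses of coin $i$ is $M_i(d)=N_i+\ell_i\mathbf 1(d=i)$.

**A Gaussian experiment.** Draw $Z=(Z_0,Z_1,Z_2)\sim\gamma$ and put $\theta=Z_0/\sqrt L$, without conditioning. Define $p_1,p_2$ as in the statement. With further independent standard normal variables $G_i$, let
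$$X_i=N_ip_i+\omega\sqrt{N_i}\,Z_i,\qquad X_i'=\ell_ip_i+\omega\sqrt{\ell_i}\,G_i.$$
The observation consists of $d$ and the two totals $X_i+\mathbf 1(d=i)X_i'$. Given $Z$ and $d$, the totals equal
$$T_d^s(Z)=\big(M_i(d)\,p_i+\omega\sqrt{N_i}\,Z_i\big)_{i=1,2}$$
plus noise whose law depends only on $d$.

The affine maps $T_d^{+}$ and $T_d^{-}$ are constant along
$$v_d=\Big(1,\ -\frac{M_1(d)}{\omega\sqrt{N_1L}},\ -\frac{M_2(d)}{\omega\sqrt{N_2L}}\Big).$$
They also satisfy $T_d^-(x+o_d)=T_d^+(x)$, where
$$o_d=\frac{2r}\omega\Big(0,\ \frac{M_1(d)}{\sqrt{N_1}},\ -\frac{M_2(d)}{\sqrt{N_2}}\Big),\qquad\|o_d\|\le Cr\sqrt L\le Cc_1\rho.$$

We have $1\le\|v_d\|\le C$. For $i=1,2$, the vector $v_i-v_0$ lies on coordinate axis $i$ and has length at least $c\rho$. So if $|v_d^\top x|\le\varepsilon$ for all $d$, then $|x_1|,|x_2|\le C\varepsilon/\rho$, and hence also $|x_0|\le C\varepsilon/\rho$. The unit vectors $u_d=v_d/\|v_d\|$ therefore satisfy the hypothesis of Lemma 11 with $\eta=c\rho$.

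For small enough $c_1$, that lemma gives $(Z,Z',d)$ with $T_d^+(Z)=T_d^-(Z')$. In world $+1$, choose $d$ according to its conditional law given $Z$. In world $-1$, use its conditional law given $Z'$. The Gaussian observations then have the same law in both worlds. Within each world, the state is a function of $(\theta,X_1,X_2)$, so the rule can be expressed in terms of these variables.

**The coin experiment.** Now condition $\theta$ as in the statement. Let $X_i$ be the number of heads among the first $N_i$ tosses, and $X_i'$ the number among the next $\ell_i$ potential tosses, each with an independent uniform variable on $(-1/2,1/2)$ added. Apply the same rule to $(\theta,X_1,X_2)$.

Put $\varepsilon=1/(\rho L)+e^{-L\Delta^2/2}$. Conditioning changes the law of $\theta$ by at most $2e^{-L\Delta^2/2}$ in total variation, and $\mathbf E(p_i-q)^2\le C/L$. By Lemma 12, the laws of $(\theta,X_1,X_2,X_1',X_2')$ in the coin and Gaussian experiments are within $C\varepsilon$ in $H^2$.

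Write $[\,\cdot\,]$ for rounding to the nearest integer. The final coin counts are determined by $d$ and the values $[X_i]+\mathbf 1(d=i)[X_i']$. For $d\ne0$, we have $[X_d]+[X_d']=\big[[X_d]+X_d'\big]$ almost surely. In the Gaussian experiment, given $(\theta,X_1,X_2,d)$, the variables $[X_d]+X_d'$ and $X_d+X_d'$ are normal with variance $\omega^2\ell_d$, and their means differ by at most $1/2$. Replacing one by the other costs at most $C/\ell_d$ in $H^2$.

In each world, the law of the coin observation is therefore within $C\varepsilon$ in $H^2$ of the law of the rounded Gaussian observation. The latter is the same in both worlds, so the triangle inequality proves the lemma. ∎

## Proof of Corollary 9

Since $V\ge1/(n^2\mu_{\min})$ and $r\le1/n$, the assumption on $m$ implies $L_{ij}\ge C\ln(n/\delta)$ for every pair. Lemma 3 gives $\|\widehat{\mathbf f}-\mathbf f\|_\infty<r/2$ with probability at least $1-\delta$. On this event, all pairs with unequal scores are ordered correctly. By LN, the output agrees with every strict majority. ∎

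## Conventions for the Lower Bounds

Both constructions have two special items $a,b$, which rank above the remaining *ordinary* items. In world $s$, item $a$ beats $b$ with probability $1/2+s\zeta$, where
$$\zeta=\frac1{100\sqrt{1+L_{ab}}}.$$
An optimal permutation therefore reveals $s$. The adversary never requests the pair $\{a,b\}$. Its outcomes contribute at most $17L_{ab}\zeta^2\le0.002$ to the KL divergence between the worlds, and at most $0.03$ to the total variation distance.

The base counts $N_{ij}$ have the same law in both worlds. Call them *regular* if $L_{ij}/2\le N_{ij}\le2L_{ij}$ for every pair. If all $L_{ij}\ge C\ln n$, they are regular with probability at least $0.99$. Our adversaries add nothing when the counts are not regular.

We take $n_0\ge20$. Then $\delta\le1/20$, and
$$\ln\frac1{4\delta}-0.002\ge\frac12\ln\frac1\delta.\tag{6}$$

## Proof of Theorem 7

For uniform $\mu$, we have $V\asymp n$ and $W^2\asymp n^2$. Since $\ln(n/\delta)\le2\ln(1/\delta)$, the upper bound follows from Corollary 9. Write $L=m/\binom n2$.

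**The matrices.** Label the ordinary items $1,\dots,n-2$, and let $k$ beat $l$ with probability $\frac12+\frac{l-k}{20n}$. Put
$$q_k=\frac35+\frac k{20n},\qquad\Delta=\frac1{40n}.$$
Given numbers $|\theta_k|\le\Delta$, let $a$ beat $k$ with probability $q_k+\theta_k+sr$, and let $b$ beat $k$ with probability $q_k+\theta_k-sr$.

Both sequences are nondecreasing in $k$ and lie in $[0.55,0.75]$. Probabilities between ordinary items are at most $0.55$, and $\zeta\le0.01$. Hence SST holds for the order that begins with $a,b$ if $s=+1$, or with $b,a$ if $s=-1$, and continues with $1,\dots,n-2$.

The values $nf_i$ differ by at least $2(n-2)r\ge nr$ for the two special items. They differ by at least $(n-2)/(20n)\ge1/40$ for two ordinary items, and by at least $0.1$ for a special and an ordinary item. For $c_0\le1/40$, all these matrices therefore belong to $\mathrm{SST}(r)$.

**The first term.** Take all $\theta_k=0$, with no augmentation. The KL divergence between the worlds is at most $43nLr^2+0.002$. A successful algorithm requires it to be at least $\ln(1/(4\delta))$. By (6),
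$$m\ge c\,n\ln(1/\delta)/r^2.$$
This proves the theorem when $\bar\rho^2\le(\ln n)/n$.

**The second term.** Suppose $\bar\rho^2>(\ln n)/n$. The assumption on $r$ then reads $r\le c_0\bar\rho/(n\sqrt{\ln n})$. Choose
$$m=\Big\lfloor\binom n2\frac{c_1^2\bar\rho^2}{r^2}\Big\rfloor.$$
Then $r\le c_1\bar\rho/\sqrt L$. For small enough $c_0$, we also have $L\ge6400n^2\ln n$. Hence $e^{-L\Delta^2/2}\le n^{-2}$ and $\bar\rho L\ge n^{3/2}$.

Draw the $\theta_k$ independently from the distribution in Lemma 5. Given regular base counts, apply the rule of that lemma, with budget $\bar\rho$, to the pairs $\{a,k\}$ and $\{b,k\}$, independently for each $k$. This is a one-round adversary, and it adds at most $2nL=O(m/n)$ comparisons.

Conditionally on the base counts, the observations for different $k$ are independent. Their joint laws in the two worlds therefore satisfy
$$H^2\le Cn\,(n^{-3/2}+n^{-2})\le10^{-4}$$
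for large enough $n_0$. Comparisons between ordinary items have the same law in both worlds. Allowing for irregular counts and for the pair $\{a,b\}$, the total variation distance is at most $0.05$.

Every test thus has error probabilities summing to at least $0.95$. A successful algorithm would give a sum of at most $2\delta\le0.1$. No algorithm succeeds at this $m$, so $m^*(\mathrm{SST}(r))\ge c\,\bar\rho^2n^2/r^2$. Together with the first term, this proves the theorem. ∎

## Proof of Theorem 10

The upper bound follows from Corollary 9. For the lower bound, put $g=nr\le c_0$, and suppose that some algorithm succeeds at sample size $m$.

**The matrices.** Given $a$, choose $b\ne a$ to maximize $\mu_{ab}$, and let $K$ be the set of ordinary items. Removing the term $k=b$ from $\sum_{k\ne a}\mu_{ak}^{-1}$ or from $\sum_{k\ne a}\mu_{ak}^{-1/2}$ loses at most half of the sum.

Fix an order on $K$, and let earlier items beat later ones with probability $2/3$. Let $b$ beat each $k\in K$ with probability $3/4$, and let $a$ beat $k$ with probability $p_k\in[5/8,7/8]$. Put $D=\sum_{k\in K}(p_k-3/4)$. We claim that the matrix belongs to $\mathrm{LN}(r)$ whenever
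$$g\le sD\le n/20.\tag{7}$$

Indeed, the values $nf_k$ decrease along the order on $K$ in steps of at least $1/3-1/4=1/12$. They are all at most $2n/3-11/8$, while $nf_a$ and $nf_b$ are at least $0.7n-5/4$. Finally, $s\,n(f_a-f_b)=sD+2\zeta\ge g$. For $c_0\le1/12$, the scores thus agree with all majorities and are separated by at least $r$.

**The first term.** Choose $a$ to attain the maximum defining $V$, and let $R=\sum_{k\in K}\mu_{ak}^{-1}\ge n^2V/2$. Use no augmentation, and set
$$p_k=\frac34+\frac{sg}{\mu_{ak}R}.$$
Then $|p_k-3/4|\le g$ and $sD=g$. The KL divergence between the worlds is at most
$$\frac{64}7\,m\sum_{k\in K}\mu_{ak}\Big(\frac{2g}{\mu_{ak}R}\Big)^2+0.002\le\frac{74\,mr^2}V+0.002.$$
Success requires this to be at least $\ln(1/(4\delta))$. By (6),
$$m\ge\frac{V\ln(1/\delta)}{148\,r^2}.\tag{8}$$

**The second term.** By (8), every item $i$ satisfies
$$\sum_{k\ne i}\frac1{L_{ik}}\le\frac{n^2V}m\le\frac{148\,g^2}{\ln n}.\tag{9}$$
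For small enough $c_0$, every $L_{ik}$ is therefore at least $C\ln n$. In particular, the base counts are regular with probability at least $0.99$.

Suppose, for a contradiction, that $\bar\rho W/\sqrt m\ge C_1r$, where $C_1$ is a large absolute constant. Now choose $a$ to attain the maximum defining $W$, and write $L_k=L_{ak}$. Then
$$\bar\rho\sum_{k\in K}L_k^{-1/2}\ge C_1g/2.$$
Let $K'=\{k\in K:\bar\rho L_k\ge2\}$. For $k\in K\setminus K'$, we have $\bar\rho L_k^{-1/2}\le2/L_k$. By (9), these indices contribute at most $296g^2\le g$ to the sum.

Set $p_k=3/4$ for $k\in K\setminus K'$. For $k\in K'$, draw the $p_k$ independently from the world-$s$ priors of Lemma 4, with parameters $L_k$ and $\bar\rho$. For large enough $C_1$, that lemma and (9) give
$$200g\le\frac{(C_1/2-1)g}{2880}\le\mathbf E[sD]\le\sum_{k\in K}L_k^{-1/2}\le g\sqrt{148n},\qquad\operatorname{Var}D\le148g^2.$$
By Chebyshev's inequality, $|D-\mathbf ED|\le150g$ with probability at least $0.99$. For small $c_0$ and large $n_0$, condition (7) holds on this event.

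Given regular base counts, apply the rule of Lemma 4 independently to each pair $\{a,k\}$ with $k\in K'$. For each realization of the priors, this is a one-round $\rho$-adversary whose requests all involve $a$. After averaging over the priors, the final counts of all pairs other than $\{a,b\}$ have the same conditional law in both worlds. The total variation distance between the full observations is thus at most $0.01+0.03$.

Every test therefore has error probabilities summing to at least $0.96$. But the algorithm identifies $s$ with error probability at most $\delta+0.01\le0.06$ in each world, a contradiction. Hence
$$m>\frac{\bar\rho^2W^2}{C_1^2r^2}.$$
Together with (8), this proves the theorem. ∎
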